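# How Much Is an SVRG Snapshot Worth When Only the Agent's Average Loss Is Smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedAvg-SVRG algorithm of Rostami and Kia, each active agent alternates between full-gradient snapshots and stochastic steps. Their assumptions make the agent's average loss smooth, but not its sample losses. We determine what snapshots can achieve in this setting. For convex samples whose gradient noise has a bounded $q$-th moment, we prove a lower bound for every method that uses $T$ samples and $S$ rounds of snapshots. For fixed $S$ and fixed dimension $d\ge2$, it is tight up to a constant, uniformly in $T$, $q$ and the condition number. With only a second moment, no fixed number of snapshots improves the $1/T$ rate of stochastic gradient descent. With bounded noise, the optimal error is $T^{-2+(1/2)^S}$ for well-conditioned problems and $T^{-2+(2/3)^S}$ for ill-conditioned ones. A variant of SVRG attains the first rate with optimal dependence on the dimension and the condition number. The second is attained by taking each snapshot at the centroid of a confidence set.

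## I. Introduction

In federated learning, agents train a shared model on data that stay on their devices. An agent may be available only occasionally, so its local computation should be used well. Rostami and Kia [1] propose that probabilistically activated agents run the stochastic variance reduced gradient method (SVRG) [2] in place of stochastic gradient descent (SGD).

Their argument for an $O(1/K)$ rate after $K$ rounds invokes the contraction theorem of [2]. By that theorem, a snapshot followed by $M$ stochastic steps multiplies the error by a factor that tends to zero as $M$ grows. The theorem requires every *sample* loss to be $L$-smooth, whereas [1] assumes this only of each agent's *average* loss. The distinction matters in quantile regression and support vector machines, where sharp kinks in the samples can average to a smooth function.

The model that combines samples with a few full gradients is due to Mahdavi and Jin [3], who treat smooth samples. Without snapshots, the optimal strongly convex rate is $1/T$ [4]. The finite-sum and distributed lower bounds of [5], [6] count other resources and let the dimension grow. The closest work is that of Chen, Liu and Zhang [7]. They extend SVRG-type updates to non-differentiable losses and prove upper bounds under statistical regularity conditions, such as a Lipschitz noise density; see also [8]. To our knowledge, the minimax error in terms of both snapshots and samples was not known when only the average is smooth.

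In this paper, we show that this error is governed by the two-branch recursion (3) below. The gains from successive snapshots shrink and then saturate. Under a second-moment bound, the kind used in [1], the exponent of $T$ does not improve at all. Under any higher moment, convexity of the samples is enough to reduce the variance.

Several ingredients come from earlier work. In one dimension, the square-root recursion is familiar from Bahadur's representation [9] and interpolation search [10]. We use the gradient-corrected surrogate loss of [11] and a median-of-means tournament as in [12]. Nonnegativity of Bregman divergences is used for concentration in [13]. Hiding a minimizer in nested cells goes back to [14]. Our lower bound uses thin cells of alternating orientation, and hides the minimizer from snapshots and convex samples simultaneously.

*Organization:* Section II collects notation and standard facts, and Section III states the problem. Section IV gives two algorithms. Section V contains the lower and upper bounds, which Section VI tabulates. Section VII concludes. The longer proofs are in the Appendix.

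## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ for a random vector $Y$. The volume of a set is $|\mathcal K|$, and $C$ denotes universal constants. For a differentiable convex function $h$, let
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge0 .$$

For $q\in[2,\infty]$, put $\gamma=\frac{q-2}{2(q-1)}\in[0,\frac12]$. Hölder's inequality gives
$$\|Y\|_2^2\le\|Y\|_1^{2\gamma}\,\|Y\|_q^{2-2\gamma}.\tag{1}$$

If $\mathcal K\subset\mathbb R^d$ is compact and convex, with positive volume and centroid $y$, then [15]
$$-(\mathcal K-y)\subset d\,(\mathcal K-y).\tag{2}$$

## III. Problem statement

A *data set* is a finitely supported distribution of differentiable losses $\ell:\mathbb R^d\to\mathbb R$. Its size is unrestricted. We write $f=\mathbb E\ell$ and $\xi(x)=\nabla\ell(x)-\nabla f(x)$. The minimizer of $f$ is $x^\star$, and $e(x)=f(x)-f(x^\star)$.

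**Assumption 1** (Smooth and strongly convex average). The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, with $\kappa=L/\mu\ge2$.

**Assumption 2** (Convex samples). Every $\ell$ is convex.

**Assumption 3** (Moment bound). $\|\xi(x)\|_q\le G$ for every $x$.

Assumption 1 is taken from [1]. That paper also bounds the second moment of the SVRG direction $v$ at every point $w$. Such a bound cannot hold globally for a strongly convex $f$, because $\mathbb E\|v\|^2\ge\|\nabla f(w)\|^2$. Assumption 3 with $q=2$ is its centered counterpart, and gives $\mathbb E\|v\|^2\le\|\nabla f(w)\|^2+4G^2$.

An *$(N,S,T)$-method* receives $T$ independent sample losses as entire functions. In each of $S$ adaptive rounds, it then obtains $f$ and $\nabla f$ at up to $N$ points. Finally, it outputs $\hat x$. It may use randomness and unlimited computation.

Suppose that $N$ agents hold the same data set. Then $K$ rounds of FedAvg-SVRG, with $S'$ snapshots per round and $M$ steps per snapshot, form an $(N,KS',NKS'M)$-method. This holds for any activation probabilities, step sizes and aggregation weights. Our lower bounds therefore apply even without the client drift caused by heterogeneous data [16]. Our upper bounds concern one agent's local problem, with $N=1$.

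For $T\ge d$, define
$$z_0=\Big(\frac Td\Big)^{1-2/q},\qquad z_s=\min\Big\{(\kappa z_{s-1})^{\gamma},\ z_{s-1}^{2\gamma/(1+\gamma)}\Big\},\qquad \mathcal E=\frac{G^2}{\mu T}\cdot\frac{z_S}{z_0}.\tag{3}$$
Note that $1\le z_s\le z_{s-1}$.

## IV. Variance reduction with convex samples

The first algorithm is SVRG with an initial epoch of SGD. It restarts the step size in each epoch and takes snapshots at weighted averages. Put $a_m=m+6\kappa$ and $\omega_m=a_m(a_m+1)$.

**Algorithm 1** (Restarted SVRG). Given $\tilde w_0$, do the following for $s=0,\dots,S$, and output $\tilde w_{S+1}$.

1. Set $w_0=\tilde w_s$. If $s\ge1$, compute the snapshot $\nabla f(\tilde w_s)$.
2. For $m=0,\dots,M-1$, draw a fresh $\ell$ and set $w_{m+1}=w_m-\delta_mv_m$, where $\delta_m=\frac{3}{\mu(a_m+2)}$. If $s=0$, use $v_m=\nabla\ell(w_m)$. Otherwise, use $v_m=\nabla\ell(w_m)-\nabla\ell(\tilde w_s)+\nabla f(\tilde w_s)$.
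3. Set $\tilde w_{s+1}=\sum_{m<M}\omega_mw_m\big/\sum_{m<M}\omega_m$.

When $\kappa$ is large, a point with small error can still have a large gradient, and so be a poor snapshot. The second algorithm places the snapshot deep inside a set of nearly optimal points.

**Algorithm 2** (Centroid snapshots). Given integers $J,m$ and tolerances $\epsilon_s$, do the following for $s=0,\dots,S$, and output $\tilde w_{S+1}$.

1. Draw $J$ fresh groups of $m$ losses. If $s=0$, let $\hat f_j$ be the average loss of group $j$. Otherwise, let $\hat f_j(x)$ be the group average of $\ell(x)+\langle\nabla f(\tilde w_s)-\nabla\ell(\tilde w_s),x\rangle$.
2. Let $\mathcal C$ be the set of $x$ such that, for every $x'$, at least half of the indices $j$ satisfy $\hat f_j(x)\le\hat f_j(x')+5\epsilon_s$.
3. Let $\tilde w_{s+1}$ be the centroid of the convex hull of $\mathcal C$, or $0$ if this is undefined.

## V. Convergence analysis

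**Theorem V.1** (Lower bound for all methods). Let $T\ge d\ge2$, $\kappa\ge2$ and $q\in[2,\infty]$. For every $(N,S,T)$-method, there is a data set satisfying Assumptions 1–3, with $\|x^\star\|\le G/\mu$, on which
$$\Pr\big[e(\hat x)\ge c_{N,S}\,\mathcal E\big]\ge\tfrac34 .$$
Here $c_{N,S}>0$ depends only on $N$ and $S$.

**Theorem V.2** (Restarted SVRG). Let Assumptions 1–3 hold, $\|\tilde w_0-x^\star\|\le G/\mu$ and $M\ge\max\{30\kappa d,\kappa^{3/2}\}$. Algorithm 1 uses $T=(S+1)M$ samples and satisfies
$$\mathbb E\,e(\tilde w_{S+1})\le C\,\frac{G^2}{\mu M}\Big(\frac{\kappa d}{M}\Big)^{\gamma+\gamma^2+\dots+\gamma^S}.$$

**Theorem V.3** (Centroid snapshots). Let Assumptions 1–3 hold and $\zeta\in(0,1)$. Put $J=\lceil200\ln(2(S+1)(200d^2)^d/\zeta)\rceil$, and let $T\ge(S+1)J$. With suitable $m$ and $\epsilon_s$, Algorithm 2 is a $(1,S,T)$-method that, with probability at least $1-\zeta$, satisfies
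$$e(\tilde w_{S+1})\le C\,d\,(S+1)^2J^2\,\mathcal E .$$

The three theorems are proved in the Appendix.

***Remark.*** For fixed $d$, $N$ and $S$, Theorems V.1 and V.3 show that the minimax median error is $\Theta(\mathcal E)$, uniformly in $T$, $\kappa$ and $q$.

If $z_{S-1}\ge\kappa^3$, the first branch of (3) is active at every step, and
$$\mathcal E=\frac{G^2}{\mu T}\Big(\frac{\kappa d}{T}\Big)^{\gamma+\dots+\gamma^S}.$$
Theorem V.2 is then optimal jointly in $T$, $d$ and $\kappa$.

If $d>T\ge2$, we can apply Theorem V.1 in dimension $T$ and add a fixed quadratic in the other coordinates. The error is then at least $c_{N,S}G^2/(\mu T)$, even for bounded noise.

Both upper bounds use the following substitute for smoothness of the samples.

**Lemma V.1** (Convexity reduces variance). Under Assumptions 1–3,
$$V(x):=\mathbb E\|\xi(x)-\xi(x^\star)\|^2\le16\,G^{2-2\gamma}\big(Ld\,e(x)\big)^\gamma .$$

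*Proof.* Let $\Delta=\nabla\ell(x^\star)-\nabla\ell(x)$. For every $u$,
$$0\le D_\ell(x+u,x^\star)=D_\ell(x+u,x)+D_\ell(x,x^\star)-\langle\Delta,u\rangle .$$
Hence the positive part of $\langle\Delta,u\rangle$ is at most $D_\ell(x+u,x)+D_\ell(x,x^\star)$. Averaging over $\ell$ and $u\sim\mathcal N(0,\tau^2I)$ gives
$$\frac{\tau\|\Delta\|_1}{\sqrt{2\pi}}\le\frac{Ld\tau^2}{2}+e(x).$$
Optimizing $\tau$ yields $\|\Delta\|_1\le4\sqrt{Ld\,e(x)}$. Now apply (1) to $Y=\Delta-\mathbb E\Delta$, for which $\|Y\|_1\le2\|\Delta\|_1$ and $\|Y\|_q\le2G$. ∎

The next bound, also proved in the Appendix, is explicit in $S$.

**Lemma V.2** (Many snapshots). There is a universal $c>0$ such that every $(N,S,T)$-method with $T\ge1$ has, on some data set satisfying Assumptions 1–3,
$$\mathbb E\,e(\hat x)\ge\Big(\frac cN\Big)^{2S+2}\frac{G^2}{\mu\,T^{2-2/q}} .$$

Take $N=1$ and $T=SM$, and let $S\to\infty$. The worst-case contraction factor per snapshot is at least $c^2$, however large $M$ is. Thus no algorithm recovers the contraction theorem of [2] from smoothness of the average alone.

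## VI. Numerical illustration

The table lists the exponent $a$ of the minimax error $T^{-a}$ in fixed dimension $d\ge2$. The entries are exact values computed from (3).

| Noise | Conditioning | $S=0$ | $S=1$ | $S=2$ | $S=3$ | Limit |
|---|---|---|---|---|---|---|
| $q=2$ | any | 1 | 1 | 1 | 1 | 1 |
| $q=4$ | $\kappa$ fixed | 1 | 4/3 | 13/9 | 40/27 | 3/2 |
| $q=4$ | $\kappa\ge T$ | 1 | 5/4 | 11/8 | 23/16 | 3/2 |
| $q=\infty$ | $\kappa$ fixed | 1 | 3/2 | 7/4 | 15/8 | 2 |
| $q=\infty$ | $\kappa\ge T$ | 1 | 4/3 | 14/9 | 46/27 | 2 |

For $L$-smooth samples and fixed $\kappa$, the exponent instead grows at least linearly in $S$ [2].

## VII. Conclusions

We have determined the value of a fixed number of snapshots under the smoothness assumption of [1]. They improve the exponent of the sample size exactly when the noise has more than two bounded moments, and they cannot improve its order when $d\ge T$.

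Three questions remain open. When the second branch of (3) is active, Theorems V.1 and V.3 differ by a factor $O(d^3\log^2d)$. The dependence of the constants on $S$ is not sharp. Finally, Algorithm 2 is optimal in samples and snapshots, but we make no claim about its running time.

## Appendix

We first prove a geometric lemma and then the results of Section V. By rescaling, we take $G=\mu=1$ and $L=\kappa$ throughout. Auxiliary symbols are local to each proof.

**Lemma A.1.** Let $x^\star=0$, $\epsilon>0$, $\mathcal K=\{e\le\epsilon\}$ and $\mathcal B=20(\mathcal K-\mathcal K)$. Let $h_1,\dots,h_J$ be convex functions with $h_j(0)=0$. Call $x$ *good* if at least $0.9J$ indices satisfy
$$|h_j(x)-e(x)|\le\tfrac12e(x)+\epsilon .\tag{A.1}$$
Suppose that the points of $\mathcal B$ that are not good have volume less than $\frac12(5d)^{-d}|\mathcal K|$. Form $\mathcal C$ from the $h_j$ and $\epsilon$ as in Algorithm 2. Then the centroid $y$ of its convex hull exists, and
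$$e(y)\le13\epsilon,\qquad|\langle\nabla f(y),x-y\rangle|\le39d\epsilon\quad\text{for all }x\in\mathcal K.\tag{A.2}$$

*Proof.* Divide all functions by $\epsilon$, so that $\epsilon=1$, and put $\lambda=1/(5d)$. The set $\mathcal G$ of good points of $\mathcal K$ has volume at least $|\mathcal K|/2$.

For $x\in\mathcal B$, the set $(1-\lambda)x+\lambda\mathcal G\subset\mathcal B$ has volume at least $\lambda^d|\mathcal K|/2$. It therefore contains a good point $x^+=(1-\lambda)x+\lambda u$, with $u\in\mathcal G$. At least $0.8J$ indices satisfy (A.1) at both $u$ and $x^+$. For these indices, convexity gives $\frac12e(x^+)-1\le(1-\lambda)h_j(x)+\frac52\lambda$, so
$$0\le e(x^+)\le2(1-\lambda)h_j(x)+3.\tag{A.3}$$

In particular, these indices have $h_j(x)\ge-2$. If one of them has $h_j(x)\le5$, then $e(x^+)\le13$. In that case $x^+\in13\mathcal K$ and $x\in17(\mathcal K-\mathcal K)$. Hence at each boundary point of $\mathcal B$, at least $0.8J$ indices have $h_j>5$. By convexity along rays from $0$, the same holds outside $\mathcal B$.

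Thus at every point, at least $0.8J$ indices have $h_j\ge-2$. At a point of $\mathcal G$, at least $0.9J$ indices have $h_j\le\frac52$. It follows that $\mathcal G\subset\mathcal C$.

Conversely, let $x\in\mathcal C$. Comparison with $x'=0$ shows that half of the indices have $h_j(x)\le5$. Therefore $x\in\mathcal B$, and (A.3) gives $e(x^+)\le13$. The set $\mathcal C$ is closed, so it is compact with positive volume, and $y$ exists.

Let $\varphi(x)=\langle\nabla f(y),x-y\rangle$, so that $\varphi(x)\le e(x)-e(y)$. Put $a=\max_{\mathcal C}\varphi\ge0$. By (2), $\varphi\ge-da$ on $\mathcal C$. At a maximizer $x\in\mathcal C$,
$$a/2\le(1-\lambda)a-\lambda da\le\varphi(x^+)\le13-e(y).$$
So $e(y)\le13$ and $a\le26$.

Finally, let $x\in\mathcal K$. Then $x^+\in\mathcal G$, and
$$(1-\lambda)\varphi(x)=\varphi(x^+)-\lambda\varphi(u)\ge-26d-26\lambda .$$
Hence $-39d\le\varphi(x)\le1$. ∎

### Proof of Theorem V.1

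Let $b=16(NS+1)$. The parameter $\nu>0$ will be small, depending only on $N$ and $S$. Constants in $O(\cdot)$ depend only on $N$ and $S$, and not on $\nu$. Steps 1–4 take place in $\mathbb R^2$.

*Step 1: scales.* Put $v_0=(T/d)^{1-1/q}$. For $1\le s\le S$, put
$$k_s=\min\{\kappa,\ z_{s-1}^{(1-\gamma)/(1+\gamma)}\},\qquad v_s=\sqrt{k_sz_{s-1}} .$$
Then $k_s\ge1$, and $z_s=v_s^{2\gamma}$ for every $s\ge0$. For $s\ge1$, we also have $k_sz_s\le z_{s-1}$ and $v_s^2\le z_{s-1}^{2/(1+\gamma)}$. Consequently, $\sqrt{z_s}\le v_s\le v_0$. Moreover, whenever $s\ge j+2$,
$$v_s^2\le z_j^{4\gamma/(1+\gamma)^2}\le z_j .$$

For $0\le s\le S$, define
$$r_s=\frac{\nu^{s+1}\sqrt{z_s}}{dv_0},\qquad g_s=\frac{\nu^sv_s}{dv_0},\qquad W_s=\Big(\frac{v_0}{v_s}\Big)^{1/(q-1)}\ge1 .$$
The preceding facts give, for $s\ge1$,
$$g_s=r_{s-1}\sqrt{k_s},\qquad r_s\sqrt{k_s}\le\nu r_{s-1},\qquad g_s\le r_j\ \text{ if } s\ge j+2.\tag{A.4}$$
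Since $q/(q-1)=2-2\gamma$, we also have
$$\frac{g_s}{W_s}=\frac{\nu^sv_s^2}{z_sT},\qquad dr_S^2=\nu^{2S+2}\mathcal E.\tag{A.5}$$

*Step 2: nested cells.* Let $\mathbf a_s$ be the first coordinate vector for even $s$ and the second for odd $s$. For a string $\sigma=(\sigma_0,\dots,\sigma_S)\in\{1,\dots,b\}^{S+1}$, define the centers
$$c_s=\sum_{j<s}3\sigma_jr_j\mathbf a_j,\qquad0\le s\le S+1 .$$
For $1\le s\le S$, let
$$A_sx=\frac1{r_{s-1}}\big(\langle x,\mathbf a_{s-1}\rangle,\ \sqrt{k_s}\,\langle x,\mathbf a_s\rangle\big).$$
Each of the $b^s$ possible values $c$ of $c_s$ has a level-$s$ *cell* $\{x:\|A_s(x-c)\|\le1\}$ and a *core* $\{x:\|A_s(x-c)\|<1/8\}$.

Take $(3b+1)\nu<1/8$. By (A.4), each cell lies in the core of its parent, and $c_{S+1}$ lies in all the cores belonging to $\sigma$. Sibling cells have radius at most $r_{s-1}$, and their centers are at least $3r_{s-1}$ apart. Hence the cells of each level are disjoint.

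*Step 3: convex functions that are affine on the cores.* We use two fixed smooth functions on $\mathbb R^2$.

The first, $\psi$, vanishes for $\|u\|\ge3/8$, and $\frac12\|u\|^2+\psi(u)$ is convex and is constant on $\|u\|\le1/8$. To obtain it, mollify $\max\{\frac12\|u\|^2,\frac1{32}\}$ with a radial kernel of radius $1/8$. Then subtract $\frac12\|u\|^2$ and a constant.

The second, $\phi$, has compact support in the open unit disc and equals $u_2$ on $\|u\|\le1/2$.

Let $\Lambda\ge1$ bound the norms of the gradients and Hessians of both functions. Then $\frac12\|u\|^2+\psi\pm\phi/\Lambda$ is convex. Indeed, $\phi$ is linear on $\|u\|\le1/2$, and elsewhere the Hessian is $I\pm\nabla^2\phi/\Lambda\succeq0$.

For $s\ge1$, let $Q_s$ be a sum of two $C^1$ functions, one of each coordinate, with $\nabla Q_s(0)=0$ and the following second derivatives:

- Along $\mathbf a_{s-1}$, it is $1$ on the projection of the level-$s$ cells onto that axis, and $0$ elsewhere.
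- Along $\mathbf a_s$, it is $k_s$ on the projection of these cells onto that axis, and $0$ elsewhere.

Each partial derivative of $Q_s$ is at most $2b^sg_s$ in absolute value. On the cell with center $c$, the function $Q_s$ equals $\frac12r_{s-1}^2\|A_s(x-c)\|^2$ plus an affine function. Define
$$\Psi_s(x)=Q_s(x)+r_{s-1}^2\sum_c\psi(A_s(x-c)),\qquad\phi_{s,c}(x)=r_{s-1}^2\,\phi(A_s(x-c)).$$
Because the cells are disjoint, these functions have two properties:

- **(a)** $\Psi_s\pm\phi_{s,c}/\Lambda$ is locally convex, and hence convex. It is $6\Lambda b^sg_s$-Lipschitz and $3\Lambda k_s$-smooth.
- **(b)** On the core with center $c$, we have $\nabla\Psi_s=\nabla Q_s(c)$ and $\nabla\phi_{s,c}=g_s\mathbf a_s$.

At level $0$, there is the single center $0$. We set $\Psi_0=0$ and $\phi_{0,0}(x)=g_0\langle x,\mathbf a_0\rangle$.

*Step 4: the hidden minimizer.* Let $\alpha=1/(24\Lambda(S+1))$. Define $t_0,\dots,t_S$ by
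$$t_j\mathbf a_j=c_{j+1}-c_j+\alpha\sum_{s=j+1}^S\big[\nabla Q_s(c_{j+1})-\nabla Q_s(c_j)\big].$$
The right side is parallel to $\mathbf a_j$ because each $Q_s$ is separable. The number $t_j$ depends only on $\sigma_0,\dots,\sigma_j$.

The bracket with $s=j+1$ has norm at most $3br_j$, since $Q_{j+1}$ has curvature at most $1$ along $\mathbf a_j$. Every later bracket is $O(g_s)$, which is $O(r_j)$ by (A.4). Thus $t_j=O(r_j)$.

Put
$$H_\sigma=\sum_{s=0}^S\Big(\alpha\Psi_s-\frac{t_s}{g_s}\phi_{s,c_s}\Big).$$
By (b) and telescoping, the gradient of $\frac12\|x\|^2+H_\sigma$ at $c_{S+1}$ is
$$c_{S+1}+\alpha\sum_{s=1}^S\nabla Q_s(c_s)-\sum_{j=0}^St_j\mathbf a_j=0 .$$

*Step 5: the data set.* Let $\pi_s=g_s/(4W_s)$. For every level $s$, center $c$ and sign, define the convex function
$$h_{s,c,\pm}=\frac{\alpha}{2b^s\pi_s}\big(\Psi_s\pm\phi_{s,c}/\Lambda\big).$$
It does not depend on $\sigma$, and by (a) it is $W_s/2$-Lipschitz. Give it probability $\pi_s$ if $c\ne c_s$. If $c=c_s$, give it probability $\pi_s(1\mp\eta_s)$, where
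$$\eta_s=\frac{\Lambda b^st_s}{\alpha g_s}=O\Big(\frac{\nu\sqrt{z_s}}{v_s}\Big).$$
For small $\nu$, we have $|\eta_s|\le1/2$. The probability-weighted sum of these functions is exactly $H_\sigma$. By (A.5),
$$\pi_s\eta_s^2=O(\nu^2/T).\tag{A.6}$$

Level $s$ has total probability $2b^s\pi_s\le(b\nu)^s/(2d)$, so all levels together have probability at most $1/d$. For finite $q$, we have $2b^s\pi_sW_s^q=(b\nu)^s/(2d)$, and these terms also sum to at most $1/d$. For $q=\infty$, we have $W_s=1$.

Now take $\lfloor d/2\rfloor$ disjoint coordinate planes in $\mathbb R^d$, and give each an independent uniform string. For each plane $i$, include the losses $\frac12\|x\|^2+h_{s,c,\pm}(x^{(i)})$ with the probabilities above. Assign the remaining probability to $\frac12\|x\|^2$.

The preceding bounds give $\|\nabla\ell(x)-x\|_q\le1/2$. This implies Assumption 3 and $\|x^\star\|\le1/2$. Each level of $H_\sigma$ is $\alpha$ times a convex combination of the functions $\Psi_s\pm\phi_{s,c}/\Lambda$. Hence $f$ is $1$-strongly convex, and its smoothness constant is at most $1+3\Lambda\alpha S\kappa\le\kappa$. In each plane, $x^\star$ equals the point $c_{S+1}$ of that plane's string.

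*Step 6: the minimizer stays hidden.* Fix a plane and condition on the strings of the other planes. Say that the method *succeeds* in this plane if its output there is within distance $r_S$ of $c_{S+1}$.

First, draw the samples with every $\eta_s$ of this plane replaced by $0$, while keeping the snapshot answers unchanged. The $\chi^2$-divergence of one true sample from one modified sample is at most $\sum_s2\pi_s\eta_s^2$. By (A.6) and Pinsker's inequality, the law of all $T$ samples changes by $O(\nu)$ in total variation. Choose $\nu$ so that this is at most $1/16$. The modified samples are independent of $\sigma$.

Next, answer round $s$ after deleting from $H_\sigma$ the terms $\phi_{j,c_j}$ with $j\ge s$. (Let the method act arbitrarily on inconsistent answers.) This changes nothing unless, for some $s$, a query of round $s$ lies in the level-$s$ cell of $\sigma$.

In this modified run, the answers of round $s$ depend only on $\sigma_0,\dots,\sigma_{s-1}$. The queries of round $s$ are therefore independent of $\sigma_{s-1}$, which selects one of $b$ disjoint sibling cells. They hit the selected cell with probability at most $N/b$. Likewise, the output is independent of $\sigma_S$, so it succeeds with probability at most $1/b$.

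The true success probability is thus at most $(NS+1)/b+1/16=1/8$. By Markov's inequality, with probability at least $3/4$ the method fails in at least half of the planes. On that event, (A.5) gives
$$e(\hat x)\ge\tfrac14\lfloor d/2\rfloor r_S^2\ge\tfrac1{12}\nu^{2S+2}\mathcal E .$$
Some fixed choice of the strings has the same guarantee. ∎

The numbers $\pi_s$ and $\eta_s$ may be replaced by nearby rationals. This preserves the structure above and moves the minimizer arbitrarily little. The theorem therefore also holds for equally weighted finite sums with repeated entries, as in [1].

### Proof of Lemma V.2

We work in one coordinate and add a fixed quadratic in the others. Let $b=2N$ and $\nu=1/(9\Lambda b)$, with $\phi$ and $\Lambda$ as above. Put $r_s=\nu^{s+1}$ for $s\ge-1$, and $c_s=\sum_{j<s}3\sigma_jr_j$, where $\sigma$ is uniform on $\{1,\dots,b\}^{S+1}$. The level-$s$ cell is the interval of radius $r_{s-1}$ around $c_s$. Each cell lies in the middle half of its parent, and $c_{S+1}$ lies in all these middle halves.

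Let $Q'(0)=0$ and $Q''=\mathbf 1_{[-1,1]}$, and define
$$H(x)=\tfrac12Q(x)-\tfrac92\sum_{s=0}^S\sigma_sr_sr_{s-1}\,\phi\Big(0,\frac{x-c_s}{r_{s-1}}\Big).$$
The second derivatives of the subtracted terms have disjoint supports in $[-1,1]$. Each is at most $\frac92b\nu\Lambda=\frac12$ in absolute value. Hence $0\le H''\le1$ and $|H'|\le\frac12$. The minimizer of $\frac12x^2+H$ is $c_{S+1}$.

Put $a=(2T)^{1/q-1}$. With probability $1/(2T)$, let the loss be $\frac12x^2+2Ta^2H(x/a)$. Otherwise, let it be $\frac12x^2$. Assumptions 1–3 hold, and $x^\star=ac_{S+1}$.

With probability at least $1/2$, independently of $\sigma$, every sample equals $\frac12x^2$. On this event, consider the run with deleted terms from Step 6. Each round misses its rescaled cell with conditional probability at least $1/2$. The output is then at distance at least $ar_S$ from $x^\star$ with conditional probability at least $1/2$. Thus $\mathbb E\,e(\hat x)\ge2^{-S-3}a^2\nu^{2S+2}$. ∎

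### Proof of Theorem V.2

Within one epoch, write
$$R_m=\mathbb E\|w_m-x^\star\|^2,\qquad e_m=\mathbb E\,e(w_m),\qquad\sigma_m^2=\mathbb E\|v_m-\nabla f(w_m)\|^2 .$$
Strong convexity and $\|\nabla f\|^2\le2\kappa e$ give
$$R_{m+1}\le(1-\delta_m)R_m-2\delta_me_m+\delta_m^2(2\kappa e_m+\sigma_m^2).$$
Since $\delta_m\le1/(2\kappa)$,
$$e_m\le\frac{a_m-1}3R_m-\frac{a_m+2}3R_{m+1}+\frac{3\sigma_m^2}{a_m+2}.$$

Let $\Omega=\sum_m\omega_m\ge M^3/3$, and let $\bar e_s=\sum_m\omega_me_m/\Omega$ in epoch $s$. By convexity, $\mathbb E\,e(\tilde w_{s+1})\le\bar e_s$. Multiplying the last inequality by $\omega_m$ and telescoping gives
$$\Omega\bar e_s\le72\kappa^3R_0+3\sum_m\sqrt{\omega_m}\,\sigma_m^2.\tag{A.7}$$
Hölder's inequality gives $\sum_m\sqrt{\omega_m}\le\sqrt{M\Omega}$ and $\sum_m\sqrt{\omega_m}\,e_m^\gamma\le\sqrt{M\Omega}\,\bar e_s^{\,\gamma}$.

Put $y_s=M\bar e_s$ and $\rho=\kappa d/M\le1/30$. In epoch $0$, we have $R_0\le1$ and $\sigma_m^2\le1$. Since $M^2\ge\kappa^3$, (A.7) gives $y_0\le222$.

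In later epochs, $R_0\le2\bar e_{s-1}$. Lemma V.1 and Jensen's inequality give $\sigma_m^2\le32(\kappa d)^\gamma(e_m^\gamma+\bar e_{s-1}^{\,\gamma})$. So (A.7) yields
$$y_s\le432\rho^3y_{s-1}+167\rho^\gamma\big(y_s^\gamma+y_{s-1}^\gamma\big).$$

Let $Y_s=668^2\rho^{\gamma+\dots+\gamma^s}$. Then $y_0\le Y_0$, $\rho Y_{s-1}\le Y_s\le Y_{s-1}$ and $(\rho Y_{s-1})^\gamma\le Y_s/668$. If $y_{s-1}\le Y_{s-1}$, the ratio $t=y_s/Y_s$ therefore satisfies $t\le\frac12+\frac14(t^\gamma+1)$. This forces $t\le1$, and induction completes the proof. ∎

### Proof of Theorem V.3

For the analysis, translate so that $x^\star=0$. With a large universal constant $A$, set
$$m=\Big\lfloor\frac{T}{(S+1)J}\Big\rfloor,\qquad\beta=\Big(\frac{Ad}m\Big)^{1/(1-\gamma)},\qquad\epsilon_s=\beta z_s .$$
We show that epoch $s$ produces a point satisfying (A.2) with tolerance $\epsilon_s$, except with probability $\zeta/(S+1)$, given that the earlier epochs did so.

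Write $\epsilon'=\epsilon_s$ and $h_j=\hat f_j-\hat f_j(0)$. Let $\mathcal K$ and $\mathcal B$ be the sets of Lemma A.1 for $\epsilon'$. Fix $x\in\mathcal B$. Strong convexity gives $\|x\|^2\le C\epsilon'$.

The difference $h_j(x)-e(x)$ is an average of $m$ independent copies of $X-\mathbb EX$, for a variable $X$ specified below. We claim that
$$\frac{\operatorname{Var}X}m\le\frac CA\big(e(x)+\epsilon'\big)^2.\tag{A.8}$$

For $s=0$, we have $X=\ell(x)-\ell(0)$, so $\operatorname{Var}X\le\|x\|^2\le C\epsilon_0$. Since $z_0\ge(m/d)^{1-2/q}$ and $1/(1-\gamma)=2-2/q$, we have $m\epsilon_0\ge A$. This proves (A.8).

For $s\ge1$, put $y=\tilde w_s$ and $\epsilon=\epsilon_{s-1}\ge\epsilon'$. Now $X$ has two representations:
$$X=D_\ell(x,y)-D_\ell(0,y)=D_\ell(x,0)+\langle\nabla\ell(0)-\nabla\ell(y),x\rangle .$$
We have $X-\mathbb EX=\int_0^1\langle\xi(tx)-\xi(y),x\rangle\,dt$, whose $q$-norm is at most $2\|x\|$. The same bound holds for the centered version of $D_\ell(x,0)$.

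By (A.2) for the previous epoch, both $D_f(0,y)$ and $|\langle\nabla f(y),x\rangle|$ are at most $Cd\epsilon$. The first representation therefore gives
$$\mathbb E|X|\le D_f(x,y)+D_f(0,y)\le e(x)+Cd\epsilon ,$$
which we insert in (1).

In the second representation, we apply (1) to the centered version of $D_\ell(x,0)$, whose $1$-norm is at most $2e(x)$. The variance of the other term is at most $\|x\|^2V(y)$, which is at most $C\epsilon'(\kappa d\epsilon)^\gamma$ by Lemma V.1. Taking the better of the two estimates,
$$\operatorname{Var}X\le C(\epsilon')^{1-\gamma}e(x)^{2\gamma}+C\min\big\{(\epsilon')^{1-\gamma}(d\epsilon)^{2\gamma},\ \epsilon'(\kappa d\epsilon)^\gamma\big\}.$$

Since $\epsilon'\ge\beta$, the first term is at most $C\beta^{\gamma-1}(e(x)+\epsilon')^2$. Whichever branch of (3) is active, the corresponding entry of the minimum is at most $d\beta^{\gamma-1}(\epsilon')^2$. As $\beta^{\gamma-1}=m/(Ad)$, the claim (A.8) follows.

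For large $A$, Chebyshev's inequality shows that each group violates (A.1) at $x$ with probability at most $1/20$. By Hoeffding's inequality, $x$ fails to be good with probability at most $\exp(-J/200)$.

By (2), $|\mathcal B|\le(40d)^d|\mathcal K|$. Fubini's theorem and Markov's inequality now show that the hypothesis of Lemma A.1 fails with probability at most
$$2(200d^2)^d\exp(-J/200)\le\frac\zeta{S+1}.$$
This completes the induction. With probability at least $1-\zeta$,
$$e(\tilde w_{S+1})\le13\beta z_S=13\,d\Big(\frac{AT}m\Big)^{2-2/q}\mathcal E\le C\,d\,(S+1)^2J^2\,\mathcal E .\qquad∎$$
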